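\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C^{+}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\begin{center}
{\bf RATES OF CONVERGENCE IN THE DECOMPOSITIONS\\ OF THE FREE ADDITIVE CONVOLUTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lenczewski's monotone-orthogonal and boolean-orthogonal decompositions represent $\mu\boxplus\nu$ as the weak limit of measures built from $m$ alternating orthogonal convolutions. We determine how fast they converge in the Kolmogorov distance. Suppose that $\mu$ and $\nu$ each have at least three points in their support, and that $\mu(\{a\})+\nu(\{b\})<1$ for all $a,b$. Then the error is $O(m^{-2})$ if both variances are finite, and $o(m^{-1-\alpha/2})$ if both measures have a finite absolute moment of order $\alpha\in(0,2)$. Both rates are optimal. They follow from one non-uniform estimate which requires no moments. Without the condition on atoms, that estimate holds at a positive distance from an explicit finite set.
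\end{abstract}

\section{Introduction}

The distribution of a sum of two free random variables with distributions $\mu$ and $\nu$ is the free additive convolution $\mu\boxplus\nu$. It was defined by Voiculescu \cite{V86} for compact supports, and by Bercovici and Voiculescu \cite{BV93} in general. Its computation by R-transforms requires inverting analytic functions.

Lenczewski \cite{L} found a way to compute it by compositions alone. Let $G_\mu$ be the Cauchy transform of $\mu$ and let $F_\mu=1/G_\mu$. The monotone, boolean and orthogonal convolutions are given by
\[
F_{\mu\vartriangleright\nu}=F_\mu\circ F_\nu,\qquad
F_{\mu\uplus\nu}=F_\mu+F_\nu-z,\qquad
F_{\mu\vdash\nu}=F_\mu\circ F_\nu-F_\nu+z .
\]
Put $\mu\vdash_1\nu=\mu\vdash\nu$ and $\mu\vdash_m\nu=\mu\vdash(\nu\vdash_{m-1}\mu)$. Throughout, $\rho_m$ denotes either of the approximants
\begin{equation}\label{approx}
\mu\vartriangleright(\nu\vdash_m\mu),\qquad (\mu\vdash_m\nu)\uplus(\nu\vdash_m\mu).
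\end{equation}
The main result of \cite{L}, Theorem 9.3, says that $\rho_m\to\rho:=\mu\boxplus\nu$ weakly when $\mu$ and $\nu$ have compact supports.

The assumption on supports has since been removed. Belinschi and Bercovici \cite{BB} identified the subordination functions of Voiculescu \cite{V93} and Biane \cite{Bi98} as Denjoy--Wolff points, which gives weak convergence for all $\mu,\nu$. Belinschi, Mai and Speicher \cite{BMS} proved convergence of the same iteration in the operator-valued setting. Jekel and Liu \cite{JL} extended the decomposition to convolutions indexed by trees, and Davis, Jekel and Wang \cite{DJW} treated these for unbounded supports. These results concern moments, or transforms on compact subsets of the half-plane.

In this paper we estimate the distribution functions themselves. Let
\[
\Delta_m(x)=|\rho_m((-\infty,x])-\rho((-\infty,x])|,\qquad \|\Delta_m\|=\sup_x\Delta_m(x).
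\]
For compact supports, $\rho_m$ and $\rho$ share their first $2m$ moments \cite{L}. When $\rho$ has a bounded density, classical moment inequalities turn this into $\|\Delta_m\|=O(1/m)$. Agreement of these moments cannot give more, because a Gauss quadrature with $m+1$ atoms shares them too. We know of no better estimate in the literature, and of none for unbounded supports.

For measures which are not point masses, define
\[
E=\{a+b:\mu(\{a\})+\nu(\{b\})\ge1\},\qquad
\eps(R)=\int\frac{u^2}{u^2+R^2}\,d(\mu+\nu)(u).
\]
The set $E$ is finite. We prove that if both supports have at least three points, then
\begin{equation}\label{main}
\Delta_m(x)\le \frac{C}{m^2}+C\,\eps(1+|x|)\min\Big\{1,\ \frac1m\log\Big(1+\frac{(1+|x|)^2}{m}\Big)\Big\}
\end{equation}
for all $m$ and all $x$ outside any fixed neighborhood of $E$. The constant depends on $\mu$, $\nu$ and the neighborhood. No moments are assumed. If in addition $E=\emptyset$, we obtain the following rates.
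\begin{center}
\begin{tabular}{l|l}
assumption on both $\mu$ and $\nu$ & $\|\Delta_m\|$\\ \hline
finite variance & $O(m^{-2})$\\
finite absolute moment of order $\alpha\in(0,2)$ & $o(m^{-1-\alpha/2})$\\
finite logarithmic moment & $o(m^{-1})$
\end{tabular}
\end{center}
The first rate is attained by a pair of finitely supported measures. The second is optimal for every $\alpha$. We make no optimality claim for the third. In the compactly supported setting of \cite{L}, the rate $O(m^{-2})$ holds for all pairs with $E=\emptyset$ in which neither measure is a point mass. Some restriction is needed: for $E\neq\emptyset$, $\|\Delta_m\|$ need not tend to zero.

The proof follows the iteration at $z=x+iy$ in the hyperbolic metric. Each step contracts for two reasons. The translation by $z$ contracts strongly when the orbit is near the real line. The map $F_\mu(w)-w$ contracts strongly when the orbit is away from the line. We bound the product of the two gains from below, and this makes the orbit approach the fixed point at a speed essentially independent of where it started.

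Several ingredients have predecessors. Hyperbolic contraction was applied to Green function recursions by Froese, Hasler and Spitzer \cite{FHS}. Strictness of the Cauchy--Schwarz inequality for measures with three support points underlies the stability analysis of Bao, Erd\H{o}s and Schnelli \cite{BES}. The balance of the two gains at the fixed point itself is familiar from the Dyson equation \cite{AEK}. Our inversion formula is a variant of Pleijel's \cite{P}, and our first extremal example is modeled on the cusps found by Biane \cite{Bi97}.

Section 2 fixes notation. Section 3 treats a single step of the iteration, and Section 4 whole orbits. Section 5 passes from transforms to distribution functions. The estimate (\ref{main}) is proved in Section 6, and the lower bounds in Section 7.

\section{Preliminaries}

From now on neither $\mu_1=\mu$ nor $\mu_2=\nu$ is a point mass. We write $\jb w=(1+|w|^2)^{1/2}$. The letters $c,C$ denote positive constants which may change from line to line.

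The function $h_j(w)=F_{\mu_j}(w)-w$ maps $\Cp$ into itself and is $o(w)$ as $w\to\infty$ nontangentially. Its Nevanlinna representation provides a nonzero measure $\sigma_j$ with $\int\jb u^{-2}d\sigma_j<\infty$ and
\begin{equation}\label{nev}
\frac{h_j(w)-h_j(v)}{w-v}=\int\frac{d\sigma_j(u)}{(u-w)(u-v)},\qquad
A_j(w):=\frac{\Im h_j(w)}{\Im w}=\int\frac{d\sigma_j(u)}{|u-w|^2}.
\end{equation}
The first identity holds for all nonreal $w,v$ if we put $h_j(\bar v)=\overline{h_j(v)}$. If $\sigma_j$ is a single atom, then $F_{\mu_j}$ is rational of degree two, so $\mu_j$ is a two-point measure. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|h_j(w)-h_j(v)|^2\le|w-v|^2A_j(w)A_j(v).
\end{equation}

Write $F,G$ for the transforms of $\rho$, and $F_m,G_m$ for those of $\rho_m$. We use the following facts from \cite{BB}. There are holomorphic maps $\omega_1,\omega_2:\Cp\to\Cp$ with
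\begin{equation}\label{sub}
\omega_1=z+h_2(\omega_2),\quad \omega_2=z+h_1(\omega_1),\quad
F=F_{\mu_j}(\omega_j)=\omega_1+\omega_2-z .
\end{equation}
They are the pointwise limits of the sequences
\begin{equation}\label{iter}
\omega_{1,0}=\omega_{2,0}=z,\quad \omega_{1,k+1}=z+h_2(\omega_{2,k}),\quad \omega_{2,k+1}=z+h_1(\omega_{1,k}).
\end{equation}
By induction, $\omega_{1,m+1}=F_{\nu\vdash_m\mu}$ and $\omega_{2,m+1}=F_{\mu\vdash_m\nu}$. Hence
\begin{equation}\label{Fm}
F_m=\omega_{1,m+1}+h_1(\omega_{1,l})=z+h_2(\omega_{2,m})+h_1(\omega_{1,l}),
\end{equation}
where $l=m+1$ in the monotone case and $l=m$ in the boolean case.

Fix $L_0\ge1$ such that, for $R\ge L_0$ and $j=1,2$,
\[
|h_j|\le R/100\quad\text{on}\quad Q_R=\{w:|\Re w|\le2R,\ R/2\le\Im w\le2R\}.
\]
For $R\ge L_0$ and $z=x+iR$ with $|x|\le R$, it follows that
\begin{equation}\label{far}
A_j(iR)\le\tfrac1{100},\qquad |\omega_{j,k}(z)-z|\le\tfrac R{100},\qquad |\omega_j(z)-z|\le\tfrac R{100}.
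\end{equation}

For a probability measure $\lambda$, put $h_\lambda=F_\lambda-z$. Taking real parts in $1-zG_\lambda=h_\lambda/F_\lambda$ at $z=iR$ gives
\begin{equation}\label{tailid}
\int\frac{u^2}{u^2+R^2}\,d\lambda(u)=\frac{|h_\lambda(iR)|^2+R\,\Im h_\lambda(iR)}{|F_\lambda(iR)|^2}.
\end{equation}
Since $|F_{\mu_j}(iR)|\le CR$ for $R\ge1$, we obtain
\begin{equation}\label{heps}
A_j(iR)\le C\eps(R),\qquad |h_j(iR)|^2\le CR^2\eps(R)\qquad(R\ge1).
\end{equation}
The function $\eps(R)\le2$ decreases to zero, while $R^2\eps(R)$ increases.

The next lemma is a version of Belinschi's boundedness theorem \cite{Be}. We include a proof because we need it on unbounded sets.

\begin{lemma}\label{Flow}
If $\Omega\subset\R$ is at a positive distance from $E$, then
\[
\inf\{|F(z)|:z\in\Cp,\ \Re z\in\Omega\}>0 .
\]
When $E=\emptyset$, one may take $\Omega=\R$.
\end{lemma}

\begin{proof}
Let $r>|F|$ and $B_j=\{u\in\R:|u-\omega_j|<r\}$. By (\ref{sub}),
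$\int|u-\omega_j|^{-2}d\mu_j=|G|^2\,\Im F/\Im\omega_j$. Splitting the integral $G=G_{\mu_j}(\omega_j)$ along $B_j$ gives
\[
|G|\le r^{-1}+|G|\big(\mu_j(B_j)\,\Im F/\Im\omega_j\big)^{1/2}.
\]
As $\Im\omega_1+\Im\omega_2\ge\Im F$, we get $\mu_1(B_1)+\mu_2(B_2)\ge(1-|F|/r)^2$.

Suppose that $F(z_n)\to0$, and take $r=|F(z_n)|^{1/2}$. Since $\Im\omega_j\le\Im F$, along a subsequence $\omega_j(z_n)\to b_j\in\R\cup\{\infty\}$. Then $\mu_1(\{b_1\})+\mu_2(\{b_2\})\ge1$, where $\infty$ has mass zero. Neither measure is a point mass, so both $b_j$ are finite. By (\ref{sub}), $z_n\to b_1+b_2\in E$ along this subsequence.
\end{proof}

\section{Hyperbolic contraction}

This section measures how far one of the maps $h=h_j$ is from being a hyperbolic isometry. We drop the index $j$.

\begin{definition}
For $w,v\in\Cp$ let
\[
D(w,v)=\frac{|w-v|^2}{4\,\Im w\,\Im v},\qquad
S(w,v)=1-\frac1{A(w)A(v)}\Big|\int\frac{d\sigma(u)}{(u-w)(u-v)}\Big|^2,
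\]
and
\begin{equation}\label{chi}
\chi(w,v)=\frac{|w-\bar v|^2}{\jb w^2\jb v^2}=4\,(1+D(w,v))\,\frac{\Im w}{\jb w^2}\,\frac{\Im v}{\jb v^2}.
\end{equation}
\end{definition}

Both $S$ and $\chi$ take values in $[0,1]$. Also $D=\sinh^2(d/2)$, where $d$ is the hyperbolic distance. Let $y=\Im z\ge0$, $w'=z+h(w)$ and $v'=z+h(v)$. Then (\ref{nev}) gives the identity
\begin{equation}\label{step}
D(w',v')=D(w,v)\,(1-S(w,v))\Big(1-\frac y{\Im w'}\Big)\Big(1-\frac y{\Im v'}\Big).
\end{equation}
We shall also use
\begin{equation}\label{Dprop}
\begin{gathered}
D(w_1+w_2,v_1+v_2)\le\max_iD(w_i,v_i),\\
|w-v|\le\big(4D(w,v)+2\sqrt{D(w,v)}\big)\Im v .
\end{gathered}
\end{equation}
The first inequality follows from Cauchy--Schwarz, and the second from $\Im w\le\Im v+|w-v|$.

\begin{lemma}\label{SP}
For all $w,v\in\Cp$,

{\rm(i)} $S(v,v)\le4S(w,v)$.

\noindent If the support of $\mu_j$ has at least three points, there are $c,K_0>0$ such that

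{\rm(ii)} $S(w,v)\ge c\,\chi(w,v)$;

{\rm(iii)} $S(w,v)\ge c\,\chi(w,v)/\eps(\jb w)$ if $S(w,v)\le\frac12$ and $A(w)\ge K_0\,\eps(\jb w)$.
\end{lemma}

\begin{proof}
Write $S=S(w,v)$, $D=D(w,v)$ and $k_w(u)=(u-w)^{-1}\in L^2(\sigma)$. Then $\sqrt S$ is the sine of the angle between the complex lines through $k_w$ and $k_{\bar v}$. The squared cosine of the angle between the lines through $k_w$ and $k_v$ is
\[
\frac{|h(w)-\overline{h(v)}|^2}{|w-\bar v|^2A(w)A(v)}=\frac{1+(1-S)D}{1+D}\ge1-S .
\]
The sine of the angle is a metric on lines, being the norm of the difference of the projections. The triangle inequality for $k_v,k_w,k_{\bar v}$ gives (i).

For (ii) and (iii) we may assume $S\le1/2$. Put $f=|k_wk_v|/\sqrt{A(w)A(v)}$, so that $\int f\,d\sigma\ge1/\sqrt2$. Lagrange's identity reads
\[
S\,A(w)A(v)=\frac{|w-\bar v|^2}2\iint(u-u')^2\,|k_wk_v|^2(u)\,|k_wk_v|^2(u')\,d\sigma(u)\,d\sigma(u').
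\]
Restrict $u'$ to a fixed bounded open interval $J$ containing two points of the support of $\sigma$. There $|k_wk_v|(u')\ge c/(\jb w\jb v)$, and $\int_J(u-u')^2d\sigma(u')\ge c\jb u^2$. Hence, for every Borel set $B$ with $\sigma(B)>0$,
\begin{equation}\label{lag}
S\ge c\,\chi(w,v)\int\jb u^2f^2\,d\sigma\ge c\,\chi(w,v)\,\frac{(\int_Bf\,d\sigma)^2}{\int_B\jb u^{-2}d\sigma}.
\end{equation}
The choice $B=\R$ proves (ii), and also (iii) for $|w|\le1$.

For $|w|>1$, put $W=\jb w$ and $B=\{|u|\ge|w|/2\}$. We have $9u^2\ge u^2+W^2$ on $B$, and $9|u-w|^2\ge u^2+W^2$ off $B$. By (\ref{heps}),
\[
\int_B\jb u^{-2}d\sigma\le C\eps(W),\qquad \int_{\R\setminus B}|k_w|^2d\sigma\le C\eps(W).
\]
If $K_0$ is large, the last integral is at most $A(w)/4$. Then $\int_{\R\setminus B}f\,d\sigma\le1/2$, so $\int_Bf\,d\sigma\ge1/5$. Now (\ref{lag}) gives (iii).
\end{proof}

\section{Orbits near the real line}

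In Sections 4--6 we fix a set $\Omega\subset\R$ at a positive distance from $E$ and assume one of the following.
\begin{itemize}
\item[(H1)] Both supports have at least three points.
\item[(H2)] One support has two points, the other has at least three, and $\Omega$ is bounded.
\end{itemize}
Constants depend only on $\mu,\nu,\Omega$. Let
\[
x\in\Omega,\qquad L=\max\{|x|,L_0\},\qquad V=L^2\eps(L),\qquad z=x+iy,\quad 0<y\le L .
\]
Thus $c\le V\le2L^2$. With all functions evaluated at $z$, define
\[
t=y\,|\Im G|,\qquad s=\max_j\frac y{\Im\omega_j},\qquad g=\max_jS_j(\omega_j,\omega_j).
\]
The number $t$ is a smoothed version of $\rho([x-y,x+y])$. The numbers $s$ and $g$ are the two gains in (\ref{step}) at the fixed point. Note that $t\le y/\Im F\le s\le1$.

These quantities are symmetric in the two measures. For a given $z$ we may therefore label the measures so that $\Im\omega_2\le\Im\omega_1$. Put $a_j=A_j(\omega_j)$ and $M=\jb{\omega_1}$. From (\ref{sub}),
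\begin{equation}\label{im}
\Im\omega_2=y+a_1\Im\omega_1,\qquad \Im\omega_1=y+a_2\Im\omega_2 .
\end{equation}
Therefore $a_1\le1$, $a_2\ge1-s$ and $(1-s)^2\le a_1a_2<1$.

\begin{lemma}\label{loc}
The following estimates hold:

{\rm(i)} $|\omega_2|\le4L$;

{\rm(ii)} $t\le Cy\,\Im\omega_1/M^2\le Cy$;

{\rm(iii)} $t\le C\eps(L)\,s$ if $s\le1/2$.
\end{lemma}

\begin{proof}
Let $R_j=|\omega_j-iL|$. By (\ref{cs}) and (\ref{far}),
\[
R_2\le2L+\sqrt{a_1}\,R_1/10,\qquad R_1\le2L+\sqrt{a_2}\,R_2/10 .
\]
Substituting the second inequality in the first gives $R_2\le3L$, and (i) follows.

In the same way, comparison with $iL_0$ gives
\begin{equation}\label{h1}
|h_1(\omega_1)|\le L_0+|\omega_1|/10 .
\end{equation}
Thus $|F|\ge\frac9{10}|\omega_1|-L_0$. Together with Lemma \ref{Flow}, this shows that $|F|\ge cM$. Since $\Im F\le2\Im\omega_1$, we get (ii).

If $s\le1/2$, then $\Im\omega_2\le2a_1\Im\omega_1$. Considering $|u|\le2M$ and $|u|>2M$ separately, we find
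\begin{equation}\label{prod}
\Im\omega_1\,\Im\omega_2\le2\int\frac{(\Im\omega_1)^2}{|u-\omega_1|^2}\,d\sigma_1\le C\int\frac{M^2\,d\sigma_1}{u^2+M^2}\le CM^2\eps(M).
\end{equation}
With (ii), this gives $t/s\le C\eps(M)$, which proves (iii) for $M\ge L$. For $L\le10L_0$, (iii) follows from $t\le s$. In the remaining case $|x|=L>M$, and (\ref{h1}) gives $|\omega_2|\ge4L/5$. Hence
\[
\frac ts=\int\frac{(\Im\omega_2)^2}{|u-\omega_2|^2}\,d\mu_2\le\mu_2(|u|\ge L/2)+\frac{C(\Im\omega_2)^2}{L^2}\le C\eps(L),
\]
where we used (\ref{prod}) and $M^2\eps(M)\le L^2\eps(L)$.
\end{proof}

The next lemma is the central estimate. It bounds the product of the two gains along an arbitrary orbit, and the bound improves with the distance from the fixed point.

\begin{lemma}\label{key}
Let $w_-\in\Cp$, $w=z+h_2(w_-)$ and $w_+=z+h_1(w)$. Put
\[
\Sigma=\max\{S_2(w_-,\omega_2),S_1(w,\omega_1)\},\qquad
\Theta=\frac y{\min\{\Im w_-,\Im w,\Im w_+\}}.
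\]
There is $c_0\in(0,1/4]$ such that $\max\{s,\Sigma,\Theta\}\le c_0$ implies
\[
\Sigma\,\Theta\ge c\,(1+D(w,\omega_1))\,t/V .
\]
\end{lemma}

\begin{proof}
Write $D=D(w,\omega_1)$ and $W=\jb w$. Assume first that the support of $\mu_1$ has at least three points. We claim that
\begin{equation}\label{W}
W^2\le C\big(L^2+VA_2(w_-)\big).
\end{equation}
Let $J=[-8L,8L]$. By Lemma \ref{loc}(i) and $a_2\ge3/4$,
\[
\int_{\R\setminus J}|u-\omega_2|^{-2}d\sigma_2\le5A_2(iL)\le a_2/15 .
\]
Let $e$ and $e'$ be the unit vectors of $L^2(\sigma_2)$ proportional to $k_{w_-}$ and $k_{\bar\omega_2}$. Since $\Sigma\le1/4$, we have
$\sqrt3/2\le|(e,e')|\le\|1_Je\|+15^{-1/2}$. Thus $\|1_Je\|\ge1/2$, that is,
\[
A_2(w_-)\le4\int_J|u-w_-|^{-2}d\sigma_2 .
\]
On $J$ we have $|w_--iL|^2\le2|u-w_-|^2+130L^2$. Also $\sigma_2(J)\le65L^2A_2(iL)\le L^2$. Hence
\[
|w_--iL|^2A_2(w_-)\le CL^2(1+A_2(w_-)).
\]
By (\ref{cs}) and (\ref{heps}), $|h_2(w_-)-h_2(iL)|^2\le CV(1+A_2(w_-))$. This proves (\ref{W}).

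Next, (\ref{chi}) and Lemma \ref{loc}(ii) give
\begin{equation}\label{chi2}
\chi(w,\omega_1)\ge c\,(1+D)\,\frac ty\,\frac{\Im w}{W^2}.
\end{equation}

{\it Case 1: $VA_2(w_-)\ge L^2$.} By (\ref{W}), $W^2\le CVA_2(w_-)\le CV\,\Im w/\Im w_-$. Hence $\Im w/W^2\ge cy/(V\Theta)$. The assertion follows from (\ref{chi2}) and Lemma \ref{SP}(ii).

In the two remaining cases $W\le CL$, so $W^2\eps(W)\le CV$.

{\it Case 2: $VA_2(w_-)<L^2$ and $A_1(w)<K_0\eps(W)$.} Since $\Theta\le1/2$, we have $\Im w_+\le2A_1(w)\Im w\le CV\,\Im w/W^2$. Again $\Im w/W^2\ge cy/(V\Theta)$, and we conclude as in Case 1.

{\it Case 3: $VA_2(w_-)<L^2$ and $A_1(w)\ge K_0\eps(W)$.} Lemma \ref{SP}(iii) and (\ref{chi2}) give $\Sigma\ge c(1+D)\,t\,\Im w/(yV)$. It remains to use $\Im w\ge y/\Theta$.

Finally, suppose that $\mu_1$ is a two-point measure. Then (H2) holds, $L$ is bounded, and Lemma \ref{SP}(ii) gives $\Sigma\ge c\chi(w_-,\omega_2)$. Since $|\omega_2|\le4L$, a small enough $c_0$ forces $|w_-|\le8L$. As $D(w_-,\omega_2)\ge D$, formula (\ref{chi}) yields $\Sigma\ge c(1+D)\,\Im w_-\,\Im\omega_2$. By (\ref{nev}), $a_1\ge c/M^2$. Hence $\Im\omega_2\ge a_1\Im\omega_1\ge ct/y$, and the assertion follows.
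\end{proof}

\begin{lemma}\label{growth}
For fixed $x$, the function $s=s(y)$ is locally Lipschitz and nondecreasing. On the set where $s\le c_0$,
\[
sg\ge ct/V,\qquad\text{and}\qquad \frac1y\le8\Big(1+\frac sg\Big)\frac{s'}s\quad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
If $g\le c_0$, the first inequality is Lemma \ref{key} with $w_-=\omega_2$. If $g>c_0$, it follows from $s\ge t$ and $V\ge c$.

Put $q=a_1a_2$ and $h_j'=h_j'(\omega_j)$. Differentiating (\ref{sub}) and solving (\ref{im}), we get
\[
\omega_1'=\frac{1+h_2'}{1-h_1'h_2'},\qquad \frac{\Im\omega_1}y=\frac{1+a_2}{1-q},
\]
and the same with the indices interchanged. Since $|h_j'|=a_j\sqrt{1-S_j(\omega_j,\omega_j)}$, we have $|h_j'|\le a_j$ and $|h_1'h_2'|\le q(1-g/2)$. Thus, for $j=1,2$,
\[
y\,\frac{\partial}{\partial y}\log\frac y{\Im\omega_j}\ge1-\frac{y|\omega_j'|}{\Im\omega_j}\ge\frac{qg/2}{1-q+qg/2}\ge0 .
\]
If $s\le1/4$, then $q\ge1/2$ and $1-q\le2s$. The last fraction is then at least $g/(8s+8g)$.
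\end{proof}

\begin{proposition}\label{orbit}
There are $c_1>0$ and $m_0$ such that, for $m\ge m_0$ and $L/y\le e^{c_1m}$,
\[
D(F_m(z),F(z))\le\frac{CV}{m^2t}\,e^{-cm(s+g)} .
\]
\end{proposition}

\begin{proof}
The points (\ref{iter}) form two orbits $w_0=z$, $w_{k+1}=z+h_{j_k}(w_k)$, where $j_k$ alternates between $1$ and $2$. Take either orbit and put $D_k=D(w_k,\omega_{j_k})$. By (\ref{step}), $D_k$ is nonincreasing and
\begin{equation}\label{expo}
D_{k+2}\le e^{-s-g/4}D_k ,
\end{equation}
where we used Lemma \ref{SP}(i). By (\ref{Fm}), (\ref{step}) and (\ref{Dprop}), it suffices to prove the asserted bound for $D_m$. We may assume $D_m>0$.

The Schwarz--Pick lemma and (\ref{far}) give $d(z,\omega_j(z))\le2d(z,iL)+C$. Hence $D_0\le C(L/y)^2\le Ce^{2c_1m}$.

Given $k$, choose $l\in\{k+1,k+2\}$ with $j_l=2$, and take $(w_-,w,w_+)=(w_l,w_{l+1},w_{l+2})$ in Lemma \ref{key}. Each of $1-s$, $1-\Sigma$, $1-\Theta$ occurs among the factors (\ref{step}) leading from $D_k$ to $D_{k+4}$. Also $D(w,\omega_1)\ge D_{k+4}$. Therefore
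\[
D_{k+4}\le D_k\,e^{-\max\{s,\Sigma,\Theta\}}\le D_k\exp\big(-c_*\min\{1,\sqrt{tD_{k+4}/V}\}\big)
\]
for a constant $c_*\in(0,1]$.

Put $X_n=tD_{4n}/V$. If $X_n>1$, then $X_n\le X_0e^{-c_*n}\le Ce^{2c_1m-c_*n}$. With $c_1=c_*/64$ and $m$ large, we conclude that $X_n\le1$ for $n\ge m/16$. For $m/16\le n<\lfloor m/8\rfloor$, it follows that
\[
X_n^{-1/2}\le X_{n+1}^{-1/2}\exp\big(-\tfrac12c_*X_{n+1}^{1/2}\big)\le X_{n+1}^{-1/2}-c_*/4 .
\]
Summation gives $X_{\lfloor m/8\rfloor}\le C/m^2$. At least $m/2$ steps remain between the times $4\lfloor m/8\rfloor$ and $m$, and we apply (\ref{expo}) to them.
\end{proof}

\section{Inversion of Cauchy transforms}

Put $H_m=G_m-G$. In the absence of moments we do not assume that $|H_m|$ is integrable along vertical half-lines. It will be enough to integrate its real part.

\begin{lemma}\label{high}
For $R\ge L_0$ and $m\ge1$,

{\rm(i)} $\rho_m(|u|\ge R)+\rho(|u|\ge R)\le C\eps(R)$;

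{\rm(ii)} $|H_m(x+iR)|\le C9^{-m}/R$ for all real $x$ with $|x|\le R$;

{\rm(iii)} $\int_{L_0}^\infty|\Re H_m(iy)|\,dy\le C9^{-m}$.
\end{lemma}

\begin{proof}
If $|w-iR|\le R/100$, then $A_j(w)\le2A_j(iR)$. By (\ref{cs}) and (\ref{heps}), $\Im h_j(w)\le CR\eps(R)$ and $|h_j(w)|^2\le CR^2\eps(R)$. By (\ref{Fm}) and (\ref{far}), the same bounds hold for $h_{\rho_m}(iR)$, and in the limit for $h_\rho(iR)$. Since $|F_\lambda(iR)|\ge R$, identity (\ref{tailid}) gives (i).

Let $z=x+iR$ with $|x|\le R$. Run (\ref{iter}) and (\ref{Fm}) with $h_1,h_2$ replaced by any holomorphic functions on $\Cp$ bounded by $R/20$ on $Q_R$. The iterates stay in the disc $|w-z|\le R/20$. There Cauchy's estimate bounds the derivatives by $1/9$. So the iterates converge with error at most $9^{-k}R$, and $|F_m|\ge R/2$. This proves (ii) for every such pair of functions, with an absolute constant.

For (iii), let $\check h_j(w)=-\overline{h_j(-\bar w)}$. This function corresponds to the reflection $\check\mu_j$ of $\mu_j$ in the origin. From $|h_j-\check h_j|=|F_{\mu_j}F_{\check\mu_j}|\,|G_{\mu_j}-G_{\check\mu_j}|$ we get
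\[
N:=\max_j\sup_{Q_R}|h_j-\check h_j|\le CR^2\int\frac{|u|}{u^2+R^2}\,d(\mu+\nu)(u).
\]
Also $N\le R/50$. The functions
\[
h_j^\zeta=\tfrac12(h_j+\check h_j)+\tfrac\zeta2(h_j-\check h_j),\qquad 25N|\zeta|<R,
\]
are bounded by $R/20$ on $Q_R$. The corresponding difference $H_m^\zeta(iR)$ is thus holomorphic in $\zeta$ and bounded by $C9^{-m}/R$. It is purely imaginary at $\zeta=0$, because $h_j^0$ preserves the imaginary axis. The Schwarz lemma at $\zeta=1$ gives $|\Re H_m(iR)|\le C9^{-m}N/R^2$. Finally, $\int_0^\infty|u|(u^2+R^2)^{-1}dR\le\pi/2$.
\end{proof}

\begin{lemma}\label{inv}
Let $L=\max\{|x|,L_0\}$ and $0<\eta\le L$. Then
\[
\Delta_m(x)\le C\Big(\eta|\Im G(x+i\eta)|+\eta|H_m(x+i\eta)|+\int_\eta^L|H_m(x+iy)|\,dy+9^{-m}\Big).
\]
\end{lemma}

\begin{proof}
For real $v$,
\[
\Big|\arg(v+i)-\pi1_{\{v<0\}}-\frac v{1+v^2}\Big|\le\frac C{1+v^2}.
\]
Put $v=(x-u)/\eta$ and integrate against $\rho_m$ and $\rho$. This gives
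\[
\pi\Delta_m(x)\le C\eta\big(|\Im G|+|H_m|\big)(x+i\eta)+\Big|\int\arg(x+i\eta-u)\,d(\rho_m-\rho)(u)\Big| .
\]
Let $\Gamma_Y$ be the polygonal path through $x+i\eta$, $x+iL$, $iL$ and $iY$. Since $\arg(iY-u)\to\pi/2$ boundedly, the last term equals $\lim_{Y\to\infty}|\Im\int_{\Gamma_Y}H_m\,dz|$. Apply Lemma \ref{high}(ii) on the second segment and Lemma \ref{high}(iii) on the third.
\end{proof}

\section{Convergence of the decompositions}

We now combine Proposition \ref{orbit} with Lemma \ref{inv}.

\begin{theorem}\label{thm}
Let $\Omega\subset\R$ be at a positive distance from $E$, and assume {\rm(H1)} or {\rm(H2)}. There is $C=C(\mu,\nu,\Omega)$ such that both approximants {\rm(\ref{approx})} satisfy
\[
\Delta_m(x)\le \frac{C}{m^2}+C\,\eps(1+|x|)\min\Big\{1,\ \frac1m\log\Big(1+\frac{(1+|x|)^2}{m}\Big)\Big\}
\]
for all $m\ge1$ and $x\in\Omega$. In particular, $\Delta_m=O(m^{-2})$ uniformly on bounded subsets of $\Omega$.
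\end{theorem}

\begin{proof}
We may assume that $m$ is large. We may also replace $1+|x|$ by the comparable number $L=\max\{|x|,L_0\}$. Fix a small constant $c_2\le\min\{c_1,1\}/2$.

If $L>e^{c_2m}$, then $|x|=L$ and the minimum is at least $c_2$. In this case Lemma \ref{high}(i) proves the theorem.

Assume now that $L\le e^{c_2m}$, so that the minimum equals its second entry. Put
\[
\Lambda=\frac{L^2}m,\qquad \tau=\frac1{m^2}+K_1\frac{\eps(L)}m\log(1+\Lambda),\qquad \beta=\frac{m^2\tau}V,
\]
where $K_1\ge1$ will be chosen below. We must show that $\Delta_m(x)\le C\tau$. Note that
\begin{equation}\label{beta}
\beta\Lambda\ge K_1\log(1+\Lambda),\qquad\text{and so}\qquad\beta\ge(1+\Lambda)^{-1}.
\end{equation}

The function $t(y)=\int y^2((x-u)^2+y^2)^{-1}d\rho(u)$ is continuous and nondecreasing. We have $t(y)\le Cy$ by Lemma \ref{loc}(ii), and $t(L)\ge1/4$ by (\ref{far}). If $\tau\ge1/4$, there is nothing to prove. Otherwise choose $\eta<L$ with $t(\eta)=\tau$. Then $\eta\ge cm^{-2}$, so $L/\eta\le e^{c_1m}$. Proposition \ref{orbit} therefore applies to
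\[
\mathcal D(y)=D(F_m(x+iy),F(x+iy)),\qquad \eta\le y\le L .
\]
We claim that
\begin{equation}\label{goal}
\sup_{[\eta,L]}\mathcal D\le C,\qquad \int_\eta^Lt\sqrt{\mathcal D}\,\frac{dy}y\le C\tau .
\end{equation}
This will finish the proof. Indeed, $D(-G_m,-G)=\mathcal D$, so (\ref{Dprop}) gives $y|H_m|\le Ct\sqrt{\mathcal D}$. Lemma \ref{inv} then yields $\Delta_m(x)\le C\tau$.

{\it The range $s>c_0$.} Here $m^2t\ge1$ and $V\le2e^{2c_2m}$. If $c_2$ is small enough, Proposition \ref{orbit} gives $\mathcal D\le Ce^{-cm}$. Since $\log(L/\eta)\le c_1m$, this range contributes at most $Cm^{-2}$ to the integral.

{\it The range $s\le c_0$.} Put $r=ms$ and $b=m^2t/V\ge\beta$. Lemma \ref{growth} and Lemma \ref{loc}(iii) give
\[
mg\ge\frac{cb}r,\qquad r\ge cb\Lambda,\qquad \frac{dy}y\le C\Big(1+\frac{r^2}b\Big)\frac{dr}r .
\]
By Proposition \ref{orbit}, there is thus $c_3>0$, independent of $K_1$, with
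\[
\sqrt{\mathcal D}\le Cb^{-1/2}\exp\big(-c_3(r+b/r+\beta\Lambda)\big).
\]
Choose $K_1\ge2/c_3$. By (\ref{beta}), $e^{-c_3\beta\Lambda}\le(1+\Lambda)^{-2}\le\min\{1,\beta^2\}$. In particular, $\mathcal D\le C$.

Next use $t=Vb/m^2$ and $\sqrt b\,e^{-c_3b/r}\le C\sqrt r$. Since $r$ is nondecreasing in $y$, the contribution of this range to the integral is at most
\[
\frac{CV}{m^2}\min\{1,\beta^2\}\int_0^\infty\Big(\sqrt r+\frac{r^2}{\sqrt\beta}\Big)e^{-c_3r}\,\frac{dr}r\le\frac{CV\beta}{m^2}=C\tau .
\]
This proves (\ref{goal}).
\end{proof}

\begin{corollary}\label{cor}
Suppose that $\mu(\{a\})+\nu(\{b\})<1$ for all $a,b\in\R$.

{\rm(i)} If $\mu$ and $\nu$ have compact supports, then $\|\Delta_m\|=O(m^{-2})$.

\noindent If both supports have at least three points, then also:

{\rm(ii)} $\|\Delta_m\|=O(m^{-2})$ if $\int u^2\,d(\mu+\nu)<\infty$;

{\rm(iii)} $\|\Delta_m\|=o(m^{-1-\alpha/2})$ if $0<\alpha<2$ and $\int|u|^\alpha d(\mu+\nu)<\infty$;

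{\rm(iv)} $\|\Delta_m\|=o(m^{-1})$ if $\int\log(1+|u|)\,d(\mu+\nu)<\infty$.
\end{corollary}

\begin{proof}
The hypothesis excludes point masses and pairs of two-point measures, and it gives $E=\emptyset$.

Let both supports lie in $[-R,R]$. For real $w$ with $|w|>R$, the function $h_j$ is real-analytic and $|h_j(w)|\le R$. By (\ref{iter}) and (\ref{Fm}), $F_m$ is real-analytic and nonzero for $|x|>2R$. Hence $\rho_m$ and $\rho$ are supported in $\Omega=[-2R,2R]$, and Theorem \ref{thm} gives (i).

For the other parts take $\Omega=\R$. In (ii), use $L^2\eps(L)\le C$ and $\log(1+\Lambda)\le\Lambda$. In (iii), dominated convergence gives $L^\alpha\eps(L)\to0$, and $\log(1+\Lambda)\le C\Lambda^{\alpha/2}$. In (iv), it gives $\eps(L)\log(1+L^2)\to0$. In these last two cases each bounded range of $x$ contributes only $O(m^{-2})$.
\end{proof}

\begin{remark}
Neither restriction in Theorem \ref{thm} can simply be dropped.

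Let $\mu=\nu$ be supported on at least three points of $[-1,1]$, with $\mu(\{1\})>1/2$. Then $\rho(\{2\})=2\mu(\{1\})-1>0$ by \cite{BV98}. The function $h_1=h_2$ increases strictly on $(1,\infty)$ from the value $-1$. Hence $\omega_{j,k}(2)>1$ for all $k$, and $F_m(2)>0$. So $\rho_m$ has no atom at $2$, and $\|\Delta_m\|\ge\rho(\{2\})/2$ for all $m$.

Next let $\mu=\nu=\frac12(\delta_{-1}+\delta_1)$. Then $F_m$ is rational of degree $O(m)$, so $\rho_m$ consists of $O(m)$ atoms. Since $\rho$ is the arcsine law on $[-2,2]$, the supremum of $\Delta_m$ over any fixed subinterval of positive length is at least $c/m$.
\end{remark}

\section{Optimality of the rates}

Both lower bounds rest on the inequality
\begin{equation}\label{low}
y\,|H_m(x+iy)|\le\pi\|\Delta_m\|,
\end{equation}
which follows by integration by parts.

\begin{proposition}
There are measures $\mu$ and $\nu$, supported on three and four points respectively and with $E=\emptyset$, such that $\|\Delta_m\|\ge c\,m^{-2}$ for all $m$ and both approximants.
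\end{proposition}

\begin{proof}
Take
\[
h_1(w)=-\frac1{w-1/(2w)},\qquad h_2(w)=-\frac1w+\frac w{1-w^2}.
\]
Then $\mu$ is uniform on $\{0,\pm\sqrt{3/2}\}$, and $\nu$ is symmetric with four nonzero atoms. Since $\frac13+\frac12<1$, the set $E$ is empty.

At $z=iy$ with $0<y\le1$, we have $\omega_{1,k}=ip_k$ and $\omega_{2,k}=iq_k$, where $p_0=q_0=y$ and
\[
p_{k+1}=y+\frac1{q_k}+\frac{q_k}{1+q_k^2},\qquad q_{k+1}=y+\frac1{p_k+1/(2p_k)}.
\]
Thus $q_1\le3y$ and $q_{k+2}\le y+q_k$. It follows that
\[
|G_m(iy)|\le1/p_{m+1}\le q_m\le(m+3)y .
\]
The limits $p,q$ satisfy $y<q\le2$ and $1/q\le p\le y+1/q+q$. Therefore
\[
\frac y{q^2}\le\frac1{q-y}-\frac1q=p+\frac1{2p}-\frac1q\le\frac52\,q,
\]
and $|G(iy)|=1/(p+q-y)\ge q/9\ge y^{1/3}/13$. Choose $y^{2/3}=1/(26(m+3))$. Then $|H_m(iy)|\ge y^{1/3}/26$, and (\ref{low}) gives $\|\Delta_m\|\ge y^{4/3}/(26\pi)\ge cm^{-2}$.
\end{proof}

For heavy tails the obstruction lies far from the origin. Near an isolated pole, $h_j$ is almost a M\"obius map, and the iteration behaves for a long time as it does for two-point measures.

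\begin{theorem}
Let $0<\alpha<2$ and let $\gamma_m>0$ tend to zero. There is a measure $\mu=\nu$ with infinite support, all atoms smaller than $1/2$ and $\int|u|^\alpha d\mu<\infty$, such that for both approximants
\[
\|\Delta_m\|\ge\gamma_m\,m^{-1-\alpha/2}\quad\text{for infinitely many }m .
\]
\end{theorem}

\begin{proof}
{\it Step 1: the measure.} For a sequence $(L_n)$ put
\[
p_n=2^{-n}L_n^{-\alpha},\qquad a_n=L_n\sqrt{p_n},\qquad B_n=1+\sum_{j<n}a_j^2 .
\]
Let $L_1=8$. For $n\ge2$, choose $L_n\ge4L_{n-1}$ so large that $L_n^\alpha\ge L_{n-1}^2$, $a_n\ge nB_n$, and $\gamma_m\le4^{-n}/B_n$ for all $m\ge L_n$. With $\lambda$ the standard semicircle law, define
\[
h=h_\lambda+\sum_{n\ge n_0}\varphi_n,\qquad \varphi_n(w)=\frac{p_nL_nw}{L_n-w}=\frac{a_n^2}{L_n-w}-p_nL_n .
\]
Then $h$ maps $\Cp$ into itself and $h(iR)=o(R)$. So $h=h_\mu$ for a probability measure $\mu$, whose support is infinite because $h$ is not rational. As $n_0\to\infty$, $\mu$ tends weakly to $\lambda$. We fix $n_0$ so that all atoms of $\mu$ are smaller than $1/2$.

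By (\ref{tailid}) and Cauchy--Schwarz, for $R\ge1$,
\[
\int\frac{u^2\,d\mu}{u^2+R^2}\le\frac C{R^2}+C\sum_n\frac{p_nL_n^2}{L_n^2+R^2}.
\]
Integrate against $R^{\alpha-1}dR$ and use $\sum p_nL_n^\alpha\le1$. This shows that $\int|u|^\alpha d\mu<\infty$.

{\it Step 2: rescaling.} Take $n$ large, and write $L=L_n$, $a=a_n$, $\theta=B_n/L^2$. Let $\tilde h=h-\varphi_n$, $\tilde A(w)=\Im\tilde h(w)/\Im w$ and $A^\circ(w)=a^2/|L-w|^2$. Constants below do not depend on $n$.

On the disc $|w-L|\le L/2$ we have $|w-L_j|\ge L/4$ for $j<n$, and $|w-L_j|\ge L_j/2$ for $j>n$. Also $\sum_{j>n}p_j\le L^{-2}$. Hence, on this disc,
\begin{equation}\label{rest}
|\tilde h|\le CB_n=o(a),\qquad \tilde A\le C\theta .
\end{equation}
Since $a=o(L)$ and $p_nL=o(a)$, it follows that $a^{-1}h(L+a\xi)\to-1/\xi$ locally uniformly on $\Cp$.

Let $z=x+iy$ with $y=a\theta$ and $x\in I=[L-a,L+a]$. Write $w_k=\omega_{1,k}=\omega_{2,k}$ and $\omega=\omega_1=\omega_2$. By (\ref{step}), $\omega$ is the only fixed point of $w\mapsto z+h(w)$ in $\Cp$. For $v\in[-1,1]$, the equation $\xi=v-1/\xi$ has a root with $|\xi|=1$ and $\Im\xi\ge\sqrt3/2$. By Hurwitz's theorem, for large $n$ and all $x\in I$,
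\[
\xi_\omega:=(\omega-L)/a\in\mathcal K:=\{\xi:|\xi|\le2,\ \Im\xi\ge1/2\}.
\]

{\it Step 3: a recursion.} Put
\[
T_k=\frac{\Im w_k\,\Im\omega}{|w_k-\bar\omega|^2},\qquad P_k=\frac{\Im\tilde h(w_k)}{\Im\omega},\qquad N=|w_{k+1}-\bar\omega| .
\]
Then $T_0\le2\theta$, $N\ge\Im\omega$ and $N\ge|h(w_k)-\overline{h(\omega)}|$. Separate the atom at $L$ in (\ref{nev}), and apply Cauchy--Schwarz to the rest. This gives
\[
\sqrt{A^\circ(w_k)A^\circ(\omega)}\le\frac N{|w_k-\bar\omega|}+\sqrt{\tilde A(w_k)\tilde A(\omega)} .
\]
Multiplying by $\sqrt{\Im w_k\Im\omega}/N$ and squaring, we obtain
\[
A^\circ(\omega)\,\frac{A^\circ(w_k)\Im w_k\Im\omega}{N^2}\le\Big(\sqrt{T_k}+\sqrt{\tilde A(\omega)P_k}\Big)^2\le(1+\tilde A(\omega))(T_k+P_k).
\]
Here $A^\circ(\omega)=1-y/\Im\omega-\tilde A(\omega)\ge1-C\theta$. Since $\Im w_{k+1}=y+A^\circ(w_k)\Im w_k+\Im\tilde h(w_k)$, we conclude that
\begin{equation}\label{T}
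T_{k+1}\le(1+C\theta)T_k+C(\theta+P_k).
\end{equation}

{\it Step 4: choice of $x$.} Let $z_*=L+i(y+3a)$. By Step 2, for large $n$ the disc $|w-z_*|\le a$ is invariant under $w\mapsto z_*+h(w)$. So it contains every $w_k(z_*)$. If $U$ is positive and harmonic on $\Cp$, its Poisson representation shows that the mean of $U(x+iy)$ over $x\in I$ is at most $CU(z_*)$. Apply this to $\Im\tilde h(w_k)$ and to $\Re(-i\tilde h(w_k))^{1/2}$. By (\ref{rest}), the mean of $P_k$ is at most $C\theta$, and the mean of $|\tilde h(w_k)|^{1/2}$ is at most $CB_n^{1/2}$.

Fix a small $\kappa\in(0,1)$, and let $m+1=\lfloor\kappa/\theta\rfloor$. By Markov's inequality there is $x\in I$ with
\[
\sum_{k\le m}P_k\le C\kappa,\qquad |\tilde h(w_{m+1})|\le CB_n .
\]
For this $x$, (\ref{T}) gives $T_{m+1}\le C\kappa$, with $C$ independent of $\kappa$.

{\it Step 5: conclusion.} Put $\xi=(w_{m+1}-L)/a$. By (\ref{Fm}),
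\[
F_m(z)-F(z)=a\big(\psi(\xi)-\psi(\xi_\omega)+o(1)\big),
\]
where $\psi(\xi)=2\xi$ in the boolean case and $\psi(\xi)=\xi-1/\xi$ in the monotone case. Both are proper self-maps of $\Cp$, and $\Im\psi\ge1/2$ on $\mathcal K$. So the preimage of the closed $\frac14$-neighborhood of $\psi(\mathcal K)$ is a compact subset of $\Cp$. If $\kappa$ is small enough, the bound
\[
\Im\xi\,\Im\xi_\omega/|\xi-\bar\xi_\omega|^2=T_{m+1}\le C\kappa
\]
places $\xi$ outside this set. Hence $|F_m-F|\ge a/5$ for large $n$.

Since $|F|=|2\omega-z|\le2L$, we get
\[
|H_m(z)|\ge\frac{|F_m-F|}{|F|\,(|F|+|F_m-F|)}\ge\frac{ca}{L^2}.
\]
By (\ref{low}),
\[
\|\Delta_m\|\ge c\,\theta p_n=c\,2^{-n}B_n^{-\alpha/2}\theta^{1+\alpha/2}\ge c\,2^{-n}B_n^{-1}m^{-1-\alpha/2}.
\]
For large $n$ we have $m\ge\kappa/(2\theta)\ge\kappa nL_n/2\ge L_n$. Thus $\gamma_m\le4^{-n}/B_n$, and the assertion follows.
\end{proof}

\end{document}
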